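# Radial transport for exact cold-start logconcave sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi\propto e^{-V}$ be a centered isotropic logconcave law on $\mathbb R^d$, known through an evaluation oracle for $V$ and satisfying the usual ground-set normalization. With no warm start, we produce a point whose law is **exactly** $\pi$ after

$$\widetilde O(d^{7/3})$$

expected queries. Heat-capacity annealing, and the thin-shell cooling of Kook and Vempala, use $\widetilde O(d^{5/2}\sqrt q+qd^2)$ queries to reach Rényi error $\varepsilon$ at order $q$. Our bound has a smaller exponent and depends on neither $q$ nor $\varepsilon$. The potential may take the value $+\infty$, so convex bodies are included. For near-isotropic laws with unknown mean, exact sampling takes $\widetilde O(d^{5/2})$ queries.

The geometric ingredient is the inequality

$$W_2^2(\nu,\pi)\le \mathbb E_\nu\|X\|^2-d+4\sqrt{d\,\mathrm{KL}(\nu\|\pi)}.$$

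It implies that $\pi$, conditioned on a ball just containing its thin shell, has log-Sobolev constant $\widetilde O(d^{1/3})$. The algorithmic ingredient is an implementable coupling of two proximal samplers with exact marginals. The coupling is expensive, but it is needed so rarely that it removes all bias at negligible expected cost.

## 1 Introduction

A cold-start sampler receives an oracle for a convex function $V$ and a ball on which $V$ is not too large. It must then draw from $\pi\propto e^{-V}$. Two things are measured: the number of queries, and the distance from the output law to $\pi$. For isotropic targets, we reduce the first and make the second zero.

Polynomial-time approximate sampling began with Dyer, Frieze, and Kannan [9]. The standard route from a cold start is annealing, developed by Lovász and Vempala [33] and Cousins and Vempala [8]. The proximal sampler [5, 30] and its In-and-Out implementation [27] brought Rényi guarantees to this model. From a warm start, order $q$ costs $\widetilde O(qd^2)$ queries in isotropic position [24, 25]. Liu, Peng, Stepin, and Tang improved the dependence on the covariance for total variation [32].

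From a cold start, order $\infty$ has been reached with $\widetilde O(d^3)$ queries [23, 28], and order $q$ with $\widetilde O(qd^{11/4})$ queries [24]. The manuscript on heat-capacity annealing [16], which is our starting point, lowered the latter to $\widetilde O(d^{5/2}\sqrt q+qd^2)$ for centered isotropic laws with finite potential. Kook and Vempala [26] obtained the warm-start generation cost $\widetilde O(d^{5/2}\sqrt q)$ for all near-isotropic laws. These are the best published cold-start bounds that we know of.

Exact sampling has a separate history. Coupling from the past is due to Propp and Wilson [36], and Lee, Doucet, and Łatuszyński [29] combined regeneration with Bernoulli factories. On finite spaces, Göbel, Liu, Manurangsi, and Pappik [13] make a rapidly mixing chain exact by a rare brute-force correction. Glynn and Rhee [12] use couplings to estimate the bias of a chain. In continuous spaces there is recent work on exact simulation of diffusions [4], and Vence-Nogueira [39] samples Lipschitz tilts of a Gaussian exactly. We build on these ideas. Our task is to correct the bias when it is far larger than the $e^{-\widetilde\Theta(d)}$ that would pay for brute force.

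There is also a geometric obstacle at $d^{5/2}$. An isotropic logconcave law of diameter $O(\sqrt d)$ can have log-Sobolev constant of order $\sqrt d$, and the speedy walk can need $d^{5/2}$ steps [31]. For this reason [26] raises the possibility that the exponent $5/2$ is optimal. We show that the log-Sobolev constant is smaller when the support is a centered ball of radius $\sqrt d+\widetilde O(1)$.

### 1.1 Results

Throughout, $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and $\pi\propto e^{-V}$. Write $B_r=B(0,r)$, and write $\mu|_r$ for a law $\mu$ conditioned on $B_r$. The *ground-set normalization* is

$$B_1\subseteq\{x:V(x)-\inf V\le 10d\}.\tag{1}$$

The first statement contains the algorithmic work and does not use isotropy.

**Theorem 1.1 (Exact sampling on a ball, informal).** *Assume (1). Let $r=\widetilde O(\sqrt d)$ and $\mu=\pi|_r$.*

*(i) For $0<\beta\le1$, the law proportional to $e^{-\beta\|x\|^2/2}\mu$ can be sampled exactly with $\widetilde O(d^2/\beta)$ expected queries.*

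*(ii) Suppose that $\mu$ has bounded covariance and log-Sobolev constant at most $\sigma$. From an explicit $e^k$-warm start, $\mu$ can be sampled exactly with $\widetilde O(d^2(\sigma+k))$ expected queries.*

One geometric inequality bounds both $\sigma$ and $k$.

**Theorem 1.2 (Radial transport).** *Let $\pi$ be centered, isotropic, and logconcave. Every probability measure $\nu$ with bounded density relative to $\pi$ satisfies*

$$W_2^2(\nu,\pi)\le \mathbb E_\nu\|X\|^2-d+4\sqrt{d\,\mathrm{KL}(\nu\|\pi)}.\tag{2}$$

Together they give the main result.

**Theorem 1.3 (Exact centered isotropic cold start).** *Suppose that $\pi\propto e^{-V}$ is centered and isotropic and satisfies (1). There is an algorithm that terminates almost surely and returns $Y$ with $\mathrm{law}(Y)=\pi$, using $\widetilde O(d^{7/3})$ expected evaluations of $V$. The hidden factor is a power of $\log(ed)$.*

Thus $\mathcal R_q(\mathrm{law}(Y)\|\pi)=0$ for every $q\in[1,\infty]$. A centered isotropic convex body contains $B_1$ [18], so an exactly uniform point in it costs $\widetilde O(d^{7/3})$ membership queries.

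Without exact centering we match the exponent of [26], again with zero error.

**Theorem 1.4 (Exact near-isotropic cold start).** *Fix a constant $\Lambda\ge1$. Suppose that (1) holds, $\mathrm{Cov}(\pi)\preceq\Lambda I$, and $\mathbb E_\pi\|X\|^2\le\Lambda d$. Then $\pi$ can be sampled exactly with $\widetilde O(d^{5/2})$ expected evaluations.*

### 1.2 Proof overview

Given one step of a proximal sampler, called the leader, we construct a step of a second copy, called the follower. The follower has exactly the right transition law. Up to an arbitrarily small error, it moves no farther from the leader.

For a strongly logconcave target, this coupling contracts along every leader trajectory of polynomially bounded size. We can therefore declare coalescence from the leader and a few coins alone. The follower is simulated only when no coalescence has been declared. This proves Theorem 1.1(i) without annealing.

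Without strong logconcavity, the coupling contracts once the leader has mixed. After $\widetilde O(\sigma+k)$ steps it fails with probability at most $e^{-k}$. Failures can be generated at cost $e^{\widetilde O(k)}$. Over successive blocks, the failure probabilities multiply while these costs add. After a constant number of blocks, the bias is small enough to pay for its own correction. This proves Theorem 1.1(ii).

On a ball of radius $\sqrt d+\widetilde O(1)$, inequality (2) gives $\sigma=\widetilde O(d^{1/3})$. It also turns the Gaussian tilt at precision $\beta$ into a start with $k=\widetilde O(1+\beta^2d)$. The total cost is

$$\widetilde O\big(d^2(\beta^{-1}+d^{1/3}+\beta^2d)\big),$$

and we take $\beta=d^{-1/3}$.

### 1.3 Removing the truncation

An exact sampler must also visit the complement of the ball with the correct, unknown probability. We multiply $\pi$ by $e^\psi$, where $\psi$ rises slowly from $0$ in the bulk to a value $\lambda=O(\log d)$ outside the ball. The resulting measure is not logconcave, but it has bounded mass and can be sampled at polynomial cost. Calling that sampler with probability proportional to $e^{-\lambda}$ restores the tail exactly.

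**Organization.** Section 2 collects the analytic inputs and the basic exact samplers. Section 3 proves the two parts of Theorem 1.1. Section 4 proves Theorem 1.2 and its consequences. Section 5 restores the tail and proves Theorems 1.3 and 1.4.

## 2 Preliminaries and sampler inputs

Put $\ell=\log(ed)$. The letters $C,c$ denote positive universal constants, and $\widetilde O$ hides powers of logarithms of the parameters in the statement. We write $\mu(f)=\int f\,\mathrm d\mu$, and $\gamma_d$ for the standard Gaussian law. The Poincaré and log-Sobolev constants are the least constants in

$$\mathrm{Var}_\mu f\le\mathsf C_{\rm P}\,\mu(\|\nabla f\|^2),\qquad \mathrm{Ent}_\mu f^2\le2\mathsf C_{\rm LS}\,\mu(\|\nabla f\|^2).$$

We use $\mathcal R_2=\log(1+\chi^2)$.

Algorithms use real arithmetic and can draw uniform and Gaussian variables. From now on, *sample* means sample exactly, and *cost* means the expected number of queries. A sampler for a subprobability measure $\nu$ returns a point of $A$ with probability $\nu(A)$, and otherwise returns nothing. Costs of repeated independent calls are added using Wald's identity.

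### 2.1 Analytic inputs

For a probability density $\mu$, $t>0$, and $\theta\in\mathbb R^d$, let

$$\mu_{t,\theta}(\mathrm dx)\propto e^{\theta\cdot x-t\|x\|^2/2}\mu(\mathrm dx).$$

Denote its mean by $m_t(\theta)$ and its covariance by $A_t(\theta)=\nabla m_t(\theta)$. A *proximal step of precision $t$* from $x$ draws $g\sim\gamma_d$, sets $\theta=tx+\sqrt t\,g$, and returns $z\sim\mu_{t,\theta}$. Its kernel $P$ is reversible for $\mu$.

**Theorem 2.1 (Known inputs).**

*(i) A logconcave $\mu$ has $\mathsf C_{\rm P}\le C\ell\|\mathrm{Cov}(\mu)\|_{\rm op}$ [19]. A $t$-strongly logconcave $\mu$ has $\mathsf C_{\rm P}\le1/t$ [2].*

*(ii) A proximal step multiplies $\chi^2(\cdot\|\mu)$ by at most $(1+1/(t\mathsf C_{\rm P}))^{-1}$, and $\mathcal R_2(\cdot\|\mu)$ by at most $(1+1/(t\mathsf C_{\rm LS}))^{-1/2}$ [5, 22, 27].*

*(iii) Let $\mu$ be isotropic and logconcave, and let $X\sim\mu$ and $g\sim\gamma_d$ be independent. For $t\le c/\ell^2$, the probability that $\|A_t(tX+\sqrt t\,g)\|_{\rm op}\ge2$ is at most $e^{-c/t}$ [20, Theorem 61].*

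*(iv) Let $\alpha(u)$ be the supremum of $\mu(\mathrm{dist}(\cdot,A)\ge u)$ over sets with $\mu(A)\ge1/2$. Then $\alpha(u)\le e^{-cu/\sqrt{\mathsf C_{\rm P}}}$ [15]. If $\mu$ is logconcave and $\alpha(u)\le e^{-u^2/\sigma}$ for all $u>0$, then $\mathsf C_{\rm LS}\le C\sigma$ [35].*

For $x\in B_D$, we also have

$$1+\chi^2(\delta_xP\|\mu)\le e^{4tD^2}/\mu(B_D).\tag{3}$$

To see this, apply data processing to the Gaussian half of the step. Then use $\mu\ge\mu(B_D)\mu|_D$, convexity of $\chi^2$, and $1+\chi^2(N(x,I/t)\|N(x',I/t))=e^{t\|x-x'\|^2}$.

**Lemma 2.2.** *If $\mu$ is logconcave, $\mathrm{Cov}(\mu)\preceq\Lambda I$, and $t\le c/(\Lambda\ell^2)$, then $\mathbb E\|A_t(tX+\sqrt t\,g)\|_{\rm op}\le C\Lambda$.*

*Proof.* For isotropic $\mu$, this follows from Theorem 2.1(iii) and $A_t\preceq I/t$. In general, center $\mu$ and rescale so that $\Sigma=\mathrm{Cov}(\mu)\preceq I$. Define $s$ by $1/s=1/t-1$, so that $t\le s\le2t$. With independent Gaussians, put

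$$X'=X+N(0,I-\Sigma),\qquad Y'=X'+N(0,I/s),\qquad Y=Y'+N(0,\Sigma).$$

Then $X'$ is isotropic and $Y=X+N(0,I/t)$. If $e^{-U}$ is the density of $Y'$, then $0\preceq\nabla^2U(Y')=sI-s^2\mathrm{Cov}(X'\mid Y')\preceq sI$. Computing the Hessian of the negative log-density of $Y$ in two ways gives

$$tI-t^2\mathrm{Cov}(X\mid Y)=\mathbb E[\nabla^2U(Y')\mid Y]-\mathrm{Cov}(\nabla U(Y')\mid Y).$$

Given $Y$, the law of $Y'$ is $1$-strongly logconcave, so the last covariance is at most $s^2I$. Hence $\mathrm{Cov}(X\mid Y)\preceq4I+4\,\mathbb E[\mathrm{Cov}(X'\mid Y')\mid Y]$. Apply the isotropic case to $X'$. ∎

### 2.2 Coins and coupling from the past

We use Huber's linear Bernoulli factory [17]. Given $B>1$, $\eta\in(0,1)$, and independent coins of unknown bias $p\le(1-\eta)/B$, it produces a coin of bias $Bp$ with at most $9.5B/\eta$ expected tosses.

**Lemma 2.3 (Three uses of the factory).**

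*(i) If $\nu$ has mass at most $(1-\eta)/B$, then $B\nu$ can be sampled with $O(B/\eta)$ expected calls to a sampler for $\nu$.*

*(ii) If $p\ge2a>0$, a coin of bias $a/p$ takes $O(a^{-2})$ expected tosses of a $p$-coin.*

*(iii) Suppose that a procedure reports success with probability at least $2a$, and that on success it returns a point $z$ known in advance. Then its output law equals $a\delta_z+(1-a)\nu'$, where $\nu'$ can be sampled with $O(1/a)$ expected calls.*

*Proof.* (i) Let $p$ be the mass of $\nu$. Toss a $Bp$-coin. On heads, call the sampler until it returns a point. This last stage uses at most $B$ expected calls.

(ii) Draw $N$ with $\mathbb P(N=j)=a(1-a)^j$ for $j\ge0$. Toss $N$ coins of bias $(1-p)/(1-a)\le1-a$. All are heads with probability $\sum_ja(1-p)^j=a/p$.

(iii) Apply (i), with $B=1/(1-a)$ and $\eta=a$, to the law of the output on failure. Return $z$ whenever nothing is produced. ∎

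**Lemma 2.4 (Coupling from the past [36]).** *Let $\omega$ be a random object that determines a point $z(\omega)$ and an event $S$ of probability $s>0$. Let $G(x,\omega)$ be a randomized map that equals $z(\omega)$ for all $x$ when $S$ occurs. Suppose that $G(X,\omega)\sim\mu$ whenever $X\sim\mu$ is independent of $\omega$. Then $\mu$ can be sampled at cost*

$$\big(c_\omega+(1-s)c_G\big)/s,$$

*where $c_\omega$ is the cost of drawing $\omega$, and $c_G$ bounds the cost of $G$ uniformly in $(x,\omega)$.*

*Proof.* Draw $\omega$. If $S$ occurs, return $z(\omega)$. Otherwise obtain $X$ by an independent recursive call and return $G(X,\omega)$. The output law and $\mu$ both solve $\nu=\mathrm{law}(z;S)+\nu R$, for a kernel $R$ of total mass $1-s$. This equation is a contraction in total variation, so the two laws agree. The number of calls is geometric with mean $1/s$. ∎

**Lemma 2.5 (Far tails).** *Let $\rho\propto e^{-U}$ on $\mathbb R^d$ and $D\ge1$. Suppose that $\sup_{B_1}U<\infty$ and*

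$$U(x)\ge\sup_{B_1}U+2d\log\|x\|\qquad(\|x\|>D).$$

*Then $\rho$ can be sampled with $O(1)$ expected samples of $\rho|_D$ and values of $U$.*

*Proof.* Let $\omega=(w,z)$, where $z\sim\rho|_D$ and, independently, $w$ has density proportional to $\min\{1,\|w\|^{-2d}\}$. The map $G$ makes an independence Metropolis step with proposal $w$. It then replaces the state by $z$ if the state lies in $B_D$. Both operations preserve $\rho$.

The event $S=\{\|w\|\le1\}$ has probability $1/2$. On $S$, the proposal is accepted from every $x\notin B_D$, so $G(x,\omega)=z$ for all $x$. Apply Lemma 2.4. ∎

### 2.3 Lipschitz tilts

The next lemma lets us oversample a rare region by a known factor. Part (ii) uses the regeneration scheme of [29].

**Lemma 2.6 (Oversampling).** *Let $\mathsf C_{\rm P}(\mu)\le\kappa$. Let $\psi\ge0$ be $\kappa^{-1/2}$-Lipschitz, with $Z=\mu(e^\psi)<\infty$ and $\mu(\{\psi=0\}\cap B_D)\ge1/3$. Put $\rho=e^\psi\mu/Z$.*

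*(i) We have $Z\le60$ and $\mathsf C_{\rm P}(\rho)\le4\kappa$.*

*(ii) For any $t>0$, the law $\rho|_D$ can be sampled using, in expectation, $O(1)$ samples of $\mu|_D$, $O(1)$ values of $\psi$, and $O((1+t\kappa)(1+tD^2))$ proximal steps for $\rho$ of precision $t$.*

*(iii) The subprobability measure $e^\psi\mu/120$ can be sampled with $O(1)$ expected samples of $\rho$ and values of $\psi$.*

*Proof.* (i) Norms here are in $L^2(\mu)$. The function $u=e^{\psi/2}-1$ vanishes on a set of mass at least $1/3$. Hence $\|u\|_2^2\le3\,\mathrm{Var}_\mu u\le3Z/4$. Since $\sqrt Z\le1+\|u\|_2$, we get $Z\le60$.

For a bounded test function $f$, choose $a$ so that $(f-a)e^{\psi/2}$ has $\mu$-mean zero. The Poincaré inequality gives

$$\|(f-a)e^{\psi/2}\|_2\le\sqrt\kappa\,\|e^{\psi/2}\nabla f\|_2+\tfrac12\|(f-a)e^{\psi/2}\|_2,$$

which proves the second bound.

(ii) Draw $z\sim\mu|_D$. From $x\in B_D$, run $N$ proximal steps, and go back to $x$ if the result is outside $B_D$. By reversibility this preserves $\rho|_D$. Then replace the current state $y$ by $z$ with probability $e^{-\psi(y)}$. This also preserves $\rho|_D$, because $e^{-\psi}\rho\propto\mu$.

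We have $\rho(e^{-\psi}\mathbf 1_{B_D})\ge1/180$. By (3) and Theorem 2.1(ii), for $N$ of the stated order, the replacement occurs with probability at least $1/360$ from every $x$. Lemma 2.3(iii) lets an independent coin of bias $1/720$ force the output $z$. Apply Lemma 2.4 with $\omega$ consisting of $z$ and this coin.

(iii) A sample of $\rho$ gives a coin of bias $\rho(e^{-\psi})=1/Z\ge1/60$. Lemma 2.3(ii) gives a coin of bias $Z/120$. On heads, return a fresh sample of $\rho$. ∎

With exact function values, a stronger form of the following proposition is due to Vence-Nogueira [39]. An approximate version appears in [14]. Our Lipschitz function can only be evaluated to finite precision, so we prove the form we need.

**Proposition 2.7 (Small tilts of a Gaussian).** *Let $f:\mathbb R^d\to\mathbb R$ be $(c/\ell)$-Lipschitz. Suppose that, for every $j\ge1$, any value of $f$ can be computed within $2^{-j}$ using $bj$ queries. Then the law proportional to $e^{-f}\gamma_d$ can be sampled at cost $\widetilde O(b)$.*

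*Proof.* First assume exact values. On $\mathbb R^{2d}$ put $\Phi(x,y)=f(y)-f(x)$ and $\psi=\lambda\Phi_+$, where $\lambda=C\ell$. For $c$ small, $\psi$ is $1$-Lipschitz. By symmetry it vanishes on at least half of $\gamma_{2d}$. Lemmas 2.5 and 2.6 therefore apply to $\rho\propto e^\psi\gamma_{2d}$ with $D=O(d)$.

A proximal step for $\rho$ of precision $2d$ needs a sample proportional to $e^\psi N(w,I/(2d+1))$, for some $w$. Propose $u\sim N(w,I/(2d))$ and accept with probability

$$\exp\big(\psi(u)-\psi(w)-\tfrac12-\tfrac12\|u-w\|^2\big).$$

This lies between $e^{-1-\|u-w\|^2}$ and $1$, so its mean is at least $e^{-2}$. Hence $e^\psi\gamma_{2d}/120$ can be sampled with polynomially many values of $f$. The polynomial does not depend on $\lambda$.

Put $p=20e^{1-\lambda}\le1/2$, and repeat the following trial until a point is kept.

- With probability $1-p$, draw from $\gamma_{2d}$ and keep the point with probability $\min\{e^\Phi,e\}/(6(1-p))$.
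- With probability $p$, call the sampler for $e^\psi\gamma_{2d}/120$ and keep its point, if any, with probability $20(e^\Phi-e)_+e^{-\psi}/p\le1$.

The kept measure is $e^\Phi\gamma_{2d}/6$. Its mass is at least $1/6$ by Jensen's inequality, and its $x$-marginal is proportional to $e^{-f}\gamma_d$. For $\lambda=C\ell$ with $C$ large, the second branch uses $O(1)$ expected values of $f$.

Values of $f$ were used only to toss coins. Each bias is an $O(\lambda)$-Lipschitz function of at most four values. To toss such a coin, draw a uniform variable and refine the values until its comparison with the bias is decided. Precision $2^{-j}$ is insufficient with probability $O(\lambda2^{-j})$. Thus each coin is exact and costs $\widetilde O(b)$. ∎

## 3 Exact sampling from a coupling of proximal steps

### 3.1 Following a proximal step

Let $\mu$ be $\beta$-strongly logconcave, where $0\le\beta\le1$. A *leader* makes a proximal step of precision $t_0$ from $x$, with data

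$$\theta_0=t_0x+\sqrt{t_0}\,g,\qquad z\sim\mu_{t_0,\theta_0}.$$

Afterwards we wish to move a *follower* from $\hat x$. The construction below is a discrete form of the Klartag–Lehec parallel coupling [21] of Eldan's stochastic localization [10]. It is arranged so that discretization does not change the marginals.

Fix $T>t_0$ and an integer $n$. Put $\delta=(T-t_0)/n$, $t_i=t_0+i\delta$, and $\hat\theta_0=t_0\hat x+\sqrt{t_0}\,g$. For $0\le i<n$, using fresh randomness and $g_i\sim\gamma_d$, set

$$\begin{gathered}\theta_{i+1}=\theta_i+\delta z+\sqrt\delta\,g_i,\qquad \xi_i\sim\mu_{t_{i+1},\theta_{i+1}},\qquad \hat\xi_i\sim\mu_{t_i,\hat\theta_i},\\ \hat\theta_{i+1}=\hat\theta_i+\delta\hat\xi_i+(\theta_{i+1}-\theta_i-\delta\xi_i).\end{gathered}\tag{4}$$

Return $\hat z\sim\mu_{T,\hat\theta_n}$. We call this a *following step*.

For the analysis, define a random map $J:\mathbb R^d\to\mathbb R^d$ by $\Delta_0=t_0v$ and

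$$\Delta_{i+1}=\Delta_i+\delta\big(m_{t_i}(\theta_i+\Delta_i)-m_{t_i}(\theta_i)\big),\qquad J(v)=m_T(\theta_n+\Delta_n)-m_T(\theta_n).\tag{5}$$

Put $b_i=m_{t_{i+1}}(\theta_{i+1})-m_{t_i}(\theta_i)$. Let $\mathcal G$ be generated by $x,\hat x,g,z$ and all the $g_i$.

**Lemma 3.1 (Following).**

*(i) Given $(x,\hat x)$, the point $\hat z$ has law $P(\hat x,\cdot)$.*

*(ii) We have $J(0)=0$, and $J$ is $t_0/(\beta+t_0)$-Lipschitz. The sequence $\|\Delta_i\|/(\beta+t_i)$ is nonincreasing.*

*(iii) We have $\mathbb E[\|\hat z-z-J(\hat x-x)\|\mid\mathcal G]\le\mathcal E$, where*

$$\mathcal E=\frac{\delta}{t_0}\sum_{i<n}\|b_i\|+\sqrt{2dT\delta/t_0^3}+\sqrt{d/T}+\|m_T(\theta_n)-z\|.$$

*(iv) We have $\mathbb E[\mathcal E\mid x]\le3\sqrt{dT\delta/t_0^3}+2\sqrt{d/T}$.*

*Proof.* (i) Let $\mathcal F_i$ be generated by $x,\hat x,\theta_0,\dots,\theta_i$ and by $\xi_j,\hat\xi_j$ for $j<i$. By Bayes' rule, $z\sim\mu_{t_i,\theta_i}$ given $\mathcal F_i$. Given also $\theta_{i+1}$, both $z$ and $\xi_i$ have law $\mu_{t_{i+1},\theta_{i+1}}$. Thus $(\theta_{i+1},\xi_i)$ and $(\theta_{i+1},z)$ have the same law given $\mathcal F_i$.

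It follows that the bracket in (4) is conditionally $N(0,\delta I)$, and it is independent of $\hat\xi_i$. Bayes' rule again gives $\mathbb E[\mu_{t_{i+1},\hat\theta_{i+1}}\mid\mathcal F_i]=\mu_{t_i,\hat\theta_i}$. Therefore $\hat z\sim\mu_{t_0,\hat\theta_0}$ given $\mathcal F_0$.

(ii) The map $m_t$ is $1/(\beta+t)$-Lipschitz. So the $i$th update in (5) fixes zero and is $(\beta+t_{i+1})/(\beta+t_i)$-Lipschitz. These factors telescope.

(iii) Take $v=\hat x-x$ and put $e_i=\hat\theta_i-\theta_i-\Delta_i$. Then $e_0=0$ and

$$e_{i+1}=e_i+\delta\big(m_{t_i}(\hat\theta_i)-m_{t_i}(\theta_i+\Delta_i)\big)-\delta b_i+\delta\zeta_i,$$

where $\zeta_i$ is $\hat\xi_i-\xi_i$ minus its conditional mean. Given $\mathcal G$ and the earlier draws, $\zeta_i$ is centered with second moment at most $2d/t_0$. Thus $u_i=\mathbb E[\|e_i\|^2\mid\mathcal G]^{1/2}/(\beta+t_i)$ satisfies

$$u_{i+1}^2\le(u_i+\delta\|b_i\|/t_0)^2+2d\delta^2/t_0^3.$$

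By induction, $u_n$ is at most the sum of the first two terms of $\mathcal E$. Now write

$$\hat z-z-J(v)=[\hat z-m_T(\hat\theta_n)]+[m_T(\hat\theta_n)-m_T(\theta_n+\Delta_n)]+[m_T(\theta_n)-z].$$

The first two brackets have conditional mean norms at most $\sqrt{d/T}$ and $u_n$.

(iv) The $b_i$ are the increments of the martingale $\mathbb E[z\mid\mathcal F_i]$, so $\sum_i\mathbb E\|b_i\|^2\le d/t_0$. Also $\mathbb E\|m_T(\theta_n)-z\|^2\le d/T$. Apply Cauchy–Schwarz. ∎

To finish a coupling we use a *merging step*, which is the reflection-maximal coupling of Gaussians [1]. Put $v=\sqrt{t_0}(x-\hat x)$. With probability $\min\{1,\gamma_d(g+v)/\gamma_d(g)\}$, the follower uses the Gaussian $g+v$. Then $\hat\theta_0=\theta_0$, and it takes $\hat z=z$. Otherwise it uses the reflection of $g$ in $v^\perp$ and draws $\hat z$ independently. The follower's Gaussian is standard, and

$$\mathbb P(\text{no merge}\mid x,\hat x,g,z)\le\sqrt{t_0}\,(1+\|g\|)\,\|x-\hat x\|.\tag{6}$$

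### 3.2 Gaussian tilts without annealing

In this subsection, $W$ is a convex function given by an evaluation oracle, and

$$W=+\infty\text{ outside }B_D,\qquad \sup_{B_1}W-\inf W\le M,\qquad M\ge d.\tag{7}$$

We subtract a constant so that $W(0)=0$. We first replace $W$ by a Lipschitz function, using a radial construction in the spirit of Renegar [37].

**Lemma 3.2 (Lipschitz envelope).** *There is a convex, $10M$-Lipschitz function $f\le W$ on $\mathbb R^d$ such that*

$$\int e^{-f-\beta\|x\|^2/2}\le2\int e^{-W-\beta\|x\|^2/2}\qquad(\beta\ge0).$$

*Any value of $f$ can be computed within $2^{-j}$ using $O(j+\log(MD))$ queries.*

*Proof.* For $u\ge1$ put $\phi_x(u)=uW(x/u)+4M(u-1)$, and let $f_0(x)=\inf_{u\ge1}\phi_x(u)$. The function $\phi_x(u)$ is jointly convex, so $f_0$ is convex. Also $-M\le f_0\le W$. Taking $u=\max\{1,\|x\|\}$ gives $f_0(x)\le5M\max\{1,\|x\|\}$. A convex function with this growth is $5M$-Lipschitz.

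Since $W(0)=0$, the function $uW(x/u)$ is nonincreasing in $u$. Therefore

$$\phi_x(u')\le\phi_x(u)+4M(u'-u)\qquad(u'\ge u),\tag{8}$$

and so $e^{-f_0(x)}\le4M\int_1^\infty e^{-\phi_x(u)}\,\mathrm du$. Substituting $x=uy$ and using $W\ge-M$ gives

$$\int e^{-uW(x/u)-\beta\|x\|^2/2}\,\mathrm dx\le e^{(u-1)(d+M)}\int e^{-W(y)-\beta\|y\|^2/2}\,\mathrm dy.$$

Integrating over $u$ bounds the ratio of masses by $4M/(3M-d)\le2$.

Set $f=\max\{f_0,\,10M(\|x\|-D)-M\}$. Then $f_0\le f\le W$. Outside $B_{2D+1}$, the maximum equals its second term and needs no queries.

Inside that ball, use $\phi_x(u)\ge3Mu-4M$ to restrict the infimum to $u\le3(2D+1)$. Run ternary search, discarding the left third when both test values are infinite; this is valid by (8). Again by (8), the value at the right endpoint exceeds the infimum by at most $4M$ times the remaining length. ∎

**Theorem 3.3 (Exact Gaussian tilts).** *Assume (7), and let $0<\beta\le1$. The law proportional to $e^{-W-\beta\|x\|^2/2}$ can be sampled at cost $\widetilde O(M^2/\beta)$. The law proportional to $e^{-W}$ can be sampled at cost $\widetilde O(M^2D^2)$.*

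For Lipschitz potentials, the corresponding approximate bound is due to Gopi, Lee, and Liu [14].

*Proof.* The second claim follows from the first by rejection, with $\beta=D^{-2}$.

Take $f$ from Lemma 3.2, and put

$$\mu\propto e^{-f-\beta\|x\|^2/2},\qquad L=10M,\qquad t_0=(CL\ell)^2,\qquad D'=D+48t_0/\beta.$$

It suffices to sample $\mu|_{D'}$. Indeed, accepting such a sample with probability $e^{f-W}$ gives the target, and succeeds with probability at least $1/2$.

For $t\ge t_0$ and every $\theta$, Proposition 2.7 samples $\mu_{t,\theta}$ at cost $\widetilde O(1)$, after an affine rescaling. Integration by parts gives

$$\|m_t(\theta)-\theta/(\beta+t)\|\le L/t.\tag{9}$$

*Blocks.* Put $\alpha=t_0/(\beta+t_0)$, $N=\lceil C(t_0/\beta)\log D'\rceil$, and $R=24(N+1)D'$. A *block* starts at $x_0\in B_{D'}$ and makes $N+1$ proximal steps of precision $t_0$. It returns $x_{N+1}$ if that point is in $B_{D'}$, and $x_0$ otherwise. By reversibility, it preserves $\mu|_{D'}$.

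Call a block *tame* if $x_{N+1}\in B_{D'}$ and all its states and Gaussians have norm at most $R$. By (9),

$$\mathbb E\|x_{j+1}-\alpha x_j\|\le2\sqrt{d/t_0}+L/t_0\le3.$$

Hence $\mathbb E\|x_j\|\le(\alpha^j+1/8)D'$. By Markov's inequality, a block is tame with probability at least $1/2$, from any start.

*Following a tame block.* Condition on a leader step with $\|x\|,\|g\|,\|z\|\le R$, and take $\delta\le1$. Then

$$\theta_i=\theta_0+(t_i-t_0)z+N(0,(t_i-t_0)I),$$

so $\mathbb E\|\theta_i\|\le3Rt_i$. Theorem 2.1(i) and (9) give

$$\|\partial_tm_t(\theta)\|=\tfrac12\|\mathrm{Cov}_{\mu_{t,\theta}}(X,\|X\|^2)\|\le\|\theta\|/t+2.$$

Since $m_t$ is also $1$-Lipschitz, $\mathbb E\|b_i\|\le CR\sqrt\delta$. By (9), $\mathbb E\|m_T(\theta_n)-z\|\le CR\sqrt{t_0/T}$. Therefore

$$\mathbb E[\mathcal E\mid x,g,z]\le CR\big(T\sqrt\delta+\sqrt{t_0/T}\big).$$

Choose $T$ and then $n$, both polynomial in $D'$, to make this at most $\eta=1/(8RN\sqrt{t_0})$.

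A follower starting in $B_{D'}$ responds to a leader block with $N$ following steps and one merging step. It applies the same return rule, so its marginal transition is a block. Conditional on any tame leader block, Lemma 3.1 gives

$$\mathbb E\|\hat x_N-x_N\|\le2\alpha^ND'+N\eta.$$

By (6), it fails to merge with probability at most $2R\sqrt{t_0}(2\alpha^ND'+N\eta)\le1/2$. This holds for every starting point of the follower.

*Coalescence.* Let $\omega$ consist of $m$ consecutive leader blocks started at the origin, and an independent coin of bias $1/4$ for each block. Let $z(\omega)$ be the leader's final state. The map $G$ moves a follower through the blocks as follows.

- Once merged, it copies the leader.
- On a block that is not tame, it uses the procedure above.
- On a tame block, it merges if the coin is heads. Otherwise it uses the residual law of Lemma 2.3(iii), with $a=1/4$.

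Averaging over the coins shows that the follower is a Markov chain with the block kernel. Thus $G$ preserves $\mu|_{D'}$.

Let $S$ be the event that some tame block has heads. On $S$, every follower ends at $z(\omega)$, and $\mathbb P(S^c)\le(7/8)^m$. In Lemma 2.4 we have $c_\omega=\widetilde O(mN)$ and $c_G=\widetilde O(mNn)$. Taking $m=\lceil C\log(2n)\rceil$ gives total cost $\widetilde O(N)=\widetilde O(M^2/\beta)$. ∎

### 3.3 Removing the Gaussian factor

**Theorem 3.4 (Exact sampling from an explicit warm start).** *Assume (1). Let $r\ge\sqrt d$ and $\mu=\pi|_r$. Suppose that $\mathrm{Cov}(\mu)\preceq\Lambda I$ for a constant $\Lambda\ge1$, and that $\mathsf C_{\rm LS}(\mu)\le\sigma$. Let $F:B_r\to[0,1]$ be a known function with $\mu(F)\ge e^{-k}$. The numbers $\sigma,k\ge1$ are supplied. Then $\mu$ can be sampled with at most one sample of $F\mu/\mu(F)$ and additional cost*

$$\widetilde O\big(r^4(\sigma+k)\big).$$

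*Proof.* Put $t_*=c/(\Lambda\ell^2)$ and $t_0=t_*/100$. Let $P$ be the proximal kernel of precision $t_0$. For $c$ small, Theorem 2.1 shows that $P$ has norm at most $1/4$ on mean-zero functions in $L^2(\mu)$.

For $t\ge t_0$, apply Theorem 3.3 with $\beta=t_0$ and $W=V+(t-t_0)\|x\|^2/2-\theta\cdot x$ on $B_r$. It samples $\mu_{t,\theta}$ at cost $\widetilde O((d+t+r\|\theta\|)^2)$. Consequently a step of $P$ costs $\widetilde O(r^4)$ from any point of $B_r$. A following step costs a polynomial in $r,T,n$. By the second part of Theorem 3.3, a sample of $\mu$ itself costs a polynomial in $r$. We use these last two operations only in a rare branch.

*Step 1: contraction in stationarity.* Use Lemma 3.1 with $\beta=0$, $T\ge1$, and $\delta\le t_*$. Let $i_*$ be the first index with $t_{i_*}\ge t_*$, and define

$$\Xi=\delta\sum_{i<i_*}\|A_{t_i}(\theta_i)\|_{\rm op},\qquad a=\min\{1,e^{2\Xi}/100\}.$$

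Suppose that $\|v\|\le1/(4r)$. Then $\|\Delta_i\|\le1/(4r)$ for $i<i_*$. A linear tilt of this size changes a density on $B_r$ by a factor of at most two, so it at most doubles the covariance. Hence

$$\|\Delta_{i+1}\|\le(1+2\delta\|A_{t_i}(\theta_i)\|_{\rm op})\|\Delta_i\|\qquad(i<i_*).$$

Lemma 3.1(ii) gives $\|J(v)\|\le\|\Delta_{i_*}\|/t_{i_*}\le\|v\|$. Therefore

$$\|J(v)\|\le a\|v\|\qquad(\|v\|\le1/(4r)).\tag{10}$$

If the leader starts from $\mu$, then $\theta_i$ has the law of $t_iX+\sqrt{t_i}\,g$ with $X\sim\mu$. Lemma 2.2 gives $\mathbb E\,\Xi\le1/100$ for $c$ small. Thus $\mathbb Ea^2\le(e^2/100)^2+1/100\le1/16$.

Define $Q\phi(x)=\mathbb E[a\,\phi(z)\mid x]$. For $\phi\ge0$, we have $\mu(Q\phi)\le\|\phi\|_2/4$ and $\|Q\phi\|_2\le\|\phi\|_2$. Consequently

$$\|PQ\phi\|_2\le\mu(Q\phi)+\tfrac14\|Q\phi\|_2\le\tfrac12\|\phi\|_2.\tag{11}$$

*Step 2: coupling nearby points.* By (3) and Theorem 2.1(ii), after $N_0=O(\sigma\log(2r))$ steps from any point, the leader's density has $L^2(\mu)$-norm at most $2$. Take $N=N_0+2m$, and let $a_j,J_j$ belong to step $j$. Discarding the first $N_0$ factors and every other remaining factor, (11) gives

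$$\mathbb E\prod_{j\le N}a_j\le2\|(PQ)^m1\|_2\le2^{1-m}.$$

Start a follower at displacement $v_0$ with $\|v_0\|\le1/(4r)$, and put $v_j=J_j(v_{j-1})$. Choose $T,n$ so that the bound in Lemma 3.1(iv) is at most $\eta$. Each $J_j$ is $1$-Lipschitz, so $\mathbb E\|\hat x_N-x_N-v_N\|\le N\eta$. By (10), $\mathbb E\|v_N\|\le2^{1-m}/(4r)$. By (6), a final merging step fails with probability at most $2^{-m}+2rN\eta$.

Set

$$\varrho=\frac{e^{-k}}{2r\sigma},\qquad m_0=\lceil8r^2\rceil,\qquad p=\frac{\varrho}{2m_0}.$$

Take $m=\lceil\log_2(2/p)\rceil$ and $\eta=p/(4rN)$. The failure probability is then at most $p$. Moreover, $N=\widetilde O(\sigma+k)$, and $T,n$ can be taken polynomial in $1/\varrho$.

*Step 3: amplifying the failures.* Put $\mathsf K=P^{N+1}$. Given $x,x'\in B_r$, divide the segment between them into $m_0$ equal pieces, as in path coupling [3]. Choose a piece uniformly. Run Step 2 from its ordered endpoints, and keep the final pair only if merging failed.

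This samples a subprobability measure $\mathsf S_0(x,x';\cdot)$ of mass at most $p$. By Lemma 2.3(i), we can also sample $\mathsf S=\mathsf S_0/(2p)$. The marginals are exact and merged pairs cancel, so telescoping over the pieces gives

$$(\delta_x-\delta_{x'})\mathsf K=\varrho\int(\delta_u-\delta_{u'})\,\mathsf S(x,x';\mathrm du,\mathrm du').\tag{12}$$

Samples of $\mu$ provide coins of bias $\mu(F)\ge2\varrho$. Lemma 2.3(ii) then provides a coin of bias $\varrho/\mu(F)$. There is a constant integer $C_1$ such that this coin, a sample of $\mu$, and a sample of $\mathsf S$ each cost $O(\varrho^{-C_1})$, uniformly in $x,x'$.

*Step 4: cancelling the bias.* Put $j=C_1+1$, $\epsilon=\varrho^{j-1}$, and $\nu=(F\mu/\mu(F))\mathsf K^j$. A sample of $\nu$ takes one warm sample and $j(N+1)$ proximal steps. By reversibility, $\mathrm d\nu/\mathrm d\mu=\mathsf K^jF/\mu(F)$.

For $x\in B_r$, generate $w(x)\in[-1,1]$ as follows. Draw $x'\sim\mu$, apply $\mathsf S$ successively $j$ times to $(x,x')$, and toss the coin of bias $\varrho/\mu(F)$. If a pair $(u,u')$ survives and the coin is heads, return $F(u)-F(u')$. Otherwise return zero. This costs $O(\varrho^{-C_1})=O(1/\epsilon)$.

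Write $\bar w(x)=\mathbb Ew(x)$. Iterating (12) gives

$$\frac{\mathrm d\nu}{\mathrm d\mu}=1+\epsilon\bar w.$$

In particular $\mu(\bar w)=0$. To sample the probability measure $(1-\bar w)\mu$, repeatedly draw $x\sim\mu$ and accept with probability $(1-w(x))/2$. This takes two trials on average.

Finally, output a sample of $\nu$ with probability $1/(1+\epsilon)$, and a sample of $(1-\bar w)\mu$ otherwise. The output law is

$$\frac{(1+\epsilon\bar w)+\epsilon(1-\bar w)}{1+\epsilon}\,\mu=\mu.$$

The second branch contributes $O(1)$ to the cost. ∎

## 4 Radial transport

In this section $\pi$ is centered, isotropic, and logconcave.

### 4.1 The transport inequality

Call $\pi$ *regular* if it lives on a bounded open convex set, on which $V$ is smooth and bounded together with all its derivatives. We use the moment-map Stein kernel of Fathi [11] and a recent estimate for it.

**Theorem 4.1 (Chen and Klartag [6, Theorem 1.5 and (23)]).** *If $\pi$ is regular, there is a field $\tau$ of symmetric positive definite matrices such that $\mathbb E_\pi\|\tau\|_{\rm HS}^2\le2d$ and*

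$$\mathbb E_\pi[X_i\,g(X)]=\mathbb E_\pi\sum_j\tau_{ij}\,\partial_jg(X)\qquad(g\in C_c^\infty(\mathbb R^d)).$$

Positivity of $\tau$ is what lets us ignore the directions in which a transport map expands.

*Proof of Theorem 1.2.* First let $\pi$ be regular. Let $T=\nabla\varphi$ be the Brenier map from $\pi$ to $\nu$, with $\varphi$ convex and Lipschitz on $\mathbb R^d$. Write $DT$ for its Alexandrov derivative and $\lambda_i$ for the eigenvalues of $DT$. Expectations are under $\pi$.

We begin with the entropy estimate of Cordero-Erausquin [7]. For $T_s(x)=(1-s)x+sT(x)$, McCann's change of variables [34] gives

$$0\le\mathrm{KL}((T_s)_\#\pi\|\pi)=\mathbb E[V(T_s)-V-\log\det DT_s].$$

Convexity of $V$ yields $\mathbb E[V(T)-V]\ge s^{-1}\mathbb E\log\det DT_s$. As $s\downarrow0$, the right side increases to $\mathbb E\operatorname{tr}(DT-I)$. Using the identity at $s=1$,

$$\mathrm{KL}(\nu\|\pi)\ge\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac12\,\mathbb E\|(I-DT)_+\|_{\rm HS}^2.\tag{13}$$

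Apply Theorem 4.1 to the partial derivatives of a mollification $\varphi_\epsilon$. This gives $\mathbb E[X\cdot\nabla\varphi_\epsilon]=\mathbb E\operatorname{tr}(\tau\nabla^2\varphi_\epsilon)$. The integrand on the right is nonnegative and converges almost everywhere to $\operatorname{tr}(\tau DT)$. Fatou's lemma yields $\mathbb E[X\cdot T]\ge\mathbb E\operatorname{tr}(\tau DT)$. Since $\mathbb E\operatorname{tr}\tau=d$,

$$d-\mathbb E[X\cdot T]\le\mathbb E\operatorname{tr}\big(\tau(I-DT)_+\big)\le2\sqrt{d\,\mathrm{KL}(\nu\|\pi)},$$

by Cauchy–Schwarz and (13). Now expand

$$W_2^2(\nu,\pi)=\mathbb E_\nu\|X\|^2-d+2\big(d-\mathbb E[X\cdot T]\big).$$

For general $\pi$, convolve with a small Gaussian, restrict to a large ball, and return to isotropic position, as in [6, Section 3]. This gives regular $\pi_j\to\pi$ in total variation, with bounded fourth moments. If $\nu=g\pi$ with $g$ bounded, apply (2) to $g\pi_j/\pi_j(g)$. Every term converges. ∎

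Inequality (2) contains an averaged form of the heat-capacity bound in [16, 26]. Let $\pi_\beta\propto e^{-\beta\|x\|^2/2}\pi$ and $u=d-\mathbb E_{\pi_\beta}\|X\|^2$. Jensen's inequality gives $\mathrm{KL}(\pi_\beta\|\pi)\le\beta u/2$. Dropping $W_2^2$ from (2) gives $u\le8\beta d$, that is, $\int_0^\beta\mathrm{Var}_{\pi_s}\|X\|^2\,\mathrm ds\le16\beta d$. Keeping the transport term gives the mixing bound below.

### 4.2 Conditioning on a ball

Let $r^2=d+\Gamma$, where $\Gamma\ge\sqrt d$ and $\pi(B_r)\ge1/2$. Put $\mu=\pi|_r$, so that $\mathrm{Cov}(\mu)\preceq2I$.

**Corollary 4.2 (Log-Sobolev constant).** *We have $\mathsf C_{\rm LS}(\mu)\le C\big((d\ell)^{1/3}+\sqrt{\Gamma\ell}\big)$.*

*Proof.* We use Marton's argument. Let $\mu(A)\ge1/2$ and $u>0$. Let $S=\{\mathrm{dist}(\cdot,A)\ge u\}$ have $\mu$-measure $e^{-s}>0$, so $s\ge\log2$. Both $\mu(\cdot\mid A)$ and $\mu(\cdot\mid S)$ have second moment at most $d+\Gamma$, and relative entropy at most $s+\log2$ with respect to $\pi$. Their $W_2$-distance is at least $u$. Theorem 1.2 and the triangle inequality give

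$$u^2\le C(\Gamma+\sqrt{ds}).$$

Theorem 2.1(i) and (iv) also give $u\le C\sqrt\ell\,s$.

If $\Gamma\ge\sqrt{ds}$, multiplying the two bounds on $u$ gives $u^2\le C\sqrt{\Gamma\ell}\,s$. Otherwise,

$$u^2=u^{4/3}u^{2/3}\le C(ds)^{1/3}(\ell s^2)^{1/3}=C(d\ell)^{1/3}s.$$

This is Gaussian concentration, and Theorem 2.1(iv) completes the proof. ∎

**Corollary 4.3 (An explicit warm start).** *For $0<\beta\le1$, put $w=16\beta d+5\Gamma$ and*

$$F(x)=\min\{1,e^{-\beta(\|x\|^2-d+w)/2}\}.$$

*Then $\mu(F)\ge e^{-8\beta^2d-3\beta\Gamma}$. The law $F\mu/\mu(F)$ can be sampled with at most two expected samples of $\mu_\beta\propto e^{-\beta\|x\|^2/2}\mu$.*

*Proof.* The lower bound holds pointwise on $B_r$. Accepting $x\sim\mu_\beta$ with probability $\min\{1,e^{\beta(\|x\|^2-d+w)/2}\}$ gives the required law. It remains to show that $E=\{\|x\|^2\le d-w\}$ has $\mu_\beta(E)\le1/2$.

Suppose not. Put $\nu=\mu_\beta(\cdot\mid E)$ and $u=d-\mathbb E_\nu\|X\|^2\ge w$. Then $\mathrm d\nu/\mathrm d\pi\le4e^{\beta(r^2-\|x\|^2)/2}$, so

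$$\mathrm{KL}(\nu\|\pi)\le\log4+\beta(\Gamma+u)/2\le\log4+\beta u.$$

By (2), $u^2\le16d(\log4+\beta u)$. Hence $u<16\beta d+5\sqrt d\le w$, a contradiction. ∎

## 5 Cold-start consequences and comparisons

### 5.1 Restoring the tail

**Proposition 5.1 (Exact removal of the truncation).** *Assume (1), $\mathrm{Cov}(\pi)\preceq\Lambda I$, and $\pi(B_{r_0})\ge3/4$, where $\Lambda,r_0\ge1$ are supplied. There is an explicit radius*

$$r_0\le r\le r_0+C\sqrt{\Lambda\ell}\,\log(edr_0\Lambda)$$

*such that $\pi$ can be sampled with at most one sample of $\pi|_r$ and additional cost $O(1)$.*

*Proof.* We first bound the growth of $V$. Suppose that $\|x\|>200dr_0$ and $V(x)\le\inf V+11d$. With $s=1/(100d)$, the ball $(1-s)B_{r_0}+sx$ is disjoint from $B_{r_0}$. By convexity its measure is at least $\frac34(1-s)^de^{-11ds}>\frac14$, which is impossible. Since $V(0)\le\inf V+10d$, convexity along rays now gives

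$$V(x)\ge V(0)+\frac{\|x\|}{201r_0}\qquad(\|x\|\ge201dr_0).\tag{14}$$

Let $\kappa=C\Lambda\ell\ge1$ bound the Poincaré constants of $\pi$ and of every $\pi|_D$ with $D\ge r_0$. Let $\chi(u)=\int_0^{u_+}\min\{v,1\}\,\mathrm dv$. For $\lambda\ge5$ to be chosen, define

$$\psi(x)=\min\{\lambda,\kappa^{-1/2}\chi(\|x\|-r_0)\},\qquad r=r_0+1+\lambda\sqrt\kappa.$$

The function $\psi$ is $\kappa^{-1/2}$-Lipschitz, vanishes on $B_{r_0}$, and equals $\lambda$ outside $B_r$. Moreover, $\|x\|^2/2-\psi$ is a maximum of two convex functions, because the Hessian of $\chi(\|x\|-r_0)$ is at most $I$.

Put $\rho\propto e^\psi\pi$ and $D=C(dr_0\lambda)^2$. Apply Lemma 2.6(ii) to the base law $\pi|_D$, with precision $2$. Theorem 3.3 supplies the samples of $\pi|_D$. It also supplies the proximal steps, with $\beta=1$ and

$$W=V+(\|x\|^2/2-\psi)-\theta\cdot x\ \text{ on }B_D,\qquad M=10d+\lambda+1+2D\|\theta\|.$$

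Thus we can sample $\rho|_D$. By (14), Lemma 2.5 turns this into a sampler for $\rho$. Lemma 2.6(iii), with base law $\pi$, then samples $e^\psi\pi/120$. The total cost is polynomial in $d,r_0,\Lambda,\lambda$.

With probability $120e^{-\lambda}$, call this last sampler, and output its point if it returns one outside $B_r$. In every other case, output a fresh sample of $\pi|_r$. The first case contributes exactly the measure $\mathbf 1_{B_r^c}\pi$. The second therefore has probability $\pi(B_r)$, and the output law is $\pi$.

Taking $\lambda=C\log(edr_0\Lambda)$ makes the expected cost of the rare call $O(1)$. ∎

### 5.2 The cold-start algorithm

*Proof of Theorem 1.3.* We have $\mathrm{Var}_\pi\|X\|^2\le8d$ [6, Theorem 1.1]. By Chebyshev's inequality, $r_0=\sqrt d+3$ satisfies $\pi(B_{r_0})\ge3/4$. Proposition 5.1 reduces the problem to sampling $\mu=\pi|_r$, where

$$r=\sqrt d+O(\ell^{3/2}),\qquad \sqrt d\le\Gamma=r^2-d=\widetilde O(\sqrt d).$$

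Take $\beta=d^{-1/3}$. Theorem 3.3, with $W=V$ on $B_r$ and $M=10d$, samples $\mu_\beta$ at cost $\widetilde O(d^{7/3})$. Corollary 4.3 turns this into a sample of $F\mu/\mu(F)$, with $k=\widetilde O(d^{1/3})$. Corollary 4.2 gives $\sigma=\widetilde O(d^{1/3})$. Theorem 3.4 then samples $\mu$ at additional cost $\widetilde O(r^4(\sigma+k))=\widetilde O(d^{7/3})$.

Every loop and recursion in the construction has finite expected length, so the algorithm terminates almost surely. ∎

*Proof of Theorem 1.4.* By Markov's inequality, Proposition 5.1 applies with $r_0=2\sqrt{\Lambda d}$. It leaves $\mu=\pi|_r$, with $r=\widetilde O(\sqrt d)$ and $\mathrm{Cov}(\mu)\preceq2\Lambda I$.

In the notation of the proof of Corollary 4.2, we have $u\le2r$ and $u\le C\sqrt{\Lambda\ell}\,s$. Multiplying these bounds and using Theorem 2.1(iv) gives $\sigma=\widetilde O(\sqrt d)$, the diameter bound of [31].

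Take $\beta=d^{-1/2}$ and $F=e^{-\beta\|x\|^2/2}$, so that $k=\beta r^2/2=\widetilde O(\sqrt d)$ is admissible. Theorems 3.3 and 3.4 each cost $\widetilde O(d^{5/2})$. ∎

Theorem 1.3 applies to every target covered by [16, Theorem 1.4], and also to potentials with hard constraints. It saves a factor $d^{1/6}$ at fixed Rényi order and removes the dependence on the order and the accuracy. It also shows that $d^{5/2}$ is not a lower bound for centered isotropic targets. On the near-isotropic class, Theorem 1.4 attains the exponent of [26] with zero error. In particular, it improves the cubic order-$\infty$ bounds of [23, 28] on that class.

**Limitations.** The exponent $7/3$ uses the known mean and second moment, because the ball must sit tightly around the thin shell. Without this information we prove only the exponent $5/2$. The bounds concern expected cost, and exactness refers to the real-arithmetic model of Section 2. We do not claim that $7/3$ is optimal for either exact or approximate sampling. The known lower bound for sampling general convex bodies is nearly quadratic [38].
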